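\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\Large\textbf{One Placement of Sensors or Actuators for All Times: Sharp Worst-Case Bounds in Hilbert Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal sensor locations for a Kalman filter depend on the time at which the estimate is wanted. We determine how much is lost, in the worst case, by using one placement at all times. We consider time-varying systems in Hilbert spaces on a finite horizon, with nuclear initial covariance, finitely many noise inputs and a fixed bound $\kappa$ on the signal-to-noise ratio. The sensors are bounded and of finite rank, have independent noises, and may share a location. For the cost in operator or nuclear norm, the worst-case ratio $\alpha$ between the best fixed placement of $N$ sensors and the time-by-time optimum for $m$ sensors satisfies $\alpha(\alpha-1)\sim\kappa m^2/(4N)$ as $m,N\to\infty$. For $N=m$ it equals $\frac12\sqrt{\kappa m}+O(1)$. The same holds for actuators in linear-quadratic control. The upper bound is an operator inequality, obtained by minimizing an explicit functional that involves no Riccati equation. The lower bound comes from time-invariant advection. For the smoother of the initial state, the worst-case ratio with $N=m$ is only $(1+o(1))\log m$. Bounds in terms of the spectrum of the signal are also proved and applied to an advection-diffusion model.
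\end{abstract}
\noindent
\textbf{Keywords:} Kalman filter, Kalman smoother, linear-quadratic control, sensor and actuator location, time-uniform performance

\section{Introduction}
Sensors and actuators are usually installed once and then used for many purposes. A network of air-quality stations has to support today's analysis, tomorrow's analysis and the reconstruction of past emissions. An actuator has to respond to a disturbance whenever it occurs. The best locations for one of these tasks can be poor for another, so one would like to know how well a single placement can serve all of them.

For linear-quadratic control, Geromel \cite{Geromel} gave a convex formulation of the location problem, and Morris \cite{Morris} established existence and convergence of optimal locations in Hilbert spaces on an infinite horizon. Wu, Jacob and Elbern \cite{WJE} developed the corresponding theory for time-varying systems on a finite horizon, including the Kalman filter and smoother. Here the cost depends on time. Theorems 2.2 and 6.2 of \cite{WJE} are worded with the location chosen before the initial time, whereas their compactness arguments give a location for each fixed time. This suggests the question of the present paper: how close to optimal can one placement be at all times simultaneously, and how many additional devices make up for the loss? Tr\'elat and Zuazua \cite{TZ} recently described how an optimal actuator for a finite-dimensional Gramian criterion moves with a small horizon. To our knowledge, the loss caused by keeping the placement fixed has not been determined.

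The closest guarantees for Kalman filters concern a criterion chosen in advance. Chamon, Pappas and Ribeiro \cite{CPR} bound the error reduction achieved by greedy selection, possibly with additional sensors, for a prescribed weighted sum over time. Calle and Bopardikar \cite{CB} give semidefinite bounds for the steady-state covariance under random selection. Designs that serve all criteria at once are known in static problems. By the theorem of Kiefer and Wolfowitz \cite{KW}, a relaxed design of mass $md$ dominates the information matrix of every $m$-point design in $\mathbb R^d$. The spectral spanners of Indyk, Mahabadi, Oveis Gharan and Rezaei \cite{IMOR} give a related domination with support of size $d$, up to logarithms. These bounds in the semidefinite order grow with the dimension and concern one information matrix per sensor. In our problem the dimension is infinite and each sensor has a continuum of information operators.

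We keep the hypotheses under which \cite{WJE} obtains nuclear Riccati operators. In order to compare different numbers of devices, we assume that each sensor has its own independent noise and each actuator its own input cost. Section \ref{sec:form} sets up this model and defines its signal-to-noise bound $\kappa$. In Section \ref{sec:exist} we show that, for every $\alpha>1$, the condition
\[
N+1\geqslant \frac{\kappa(m+\alpha)(m+3\alpha)}{4\alpha(\alpha-1)}
\]
guarantees $N$ locations whose error covariance is at most $\alpha$ times that of any $m$ locations. This holds in the operator order, for every estimation time and every set of observation times. The placement depends on the dynamics only through the covariance of the unobserved state at each single time. Section \ref{sec:conv} shows that it can be computed from finite-dimensional approximations. In Section \ref{sec:sharp} we prove that the bound is asymptotically sharp, including the constant $1/4$, even for time-invariant systems and for the scalar costs of \cite{WJE}. In particular, exact optimality at all times is impossible in general. Section \ref{sec:spec} gives upper and lower bounds for a prescribed spectrum of the signal. In Section \ref{sec:smooth} we show that with $N=m$ the worst-case loss for the smoother of the initial state is asymptotic to $\log m$, in contrast with $\frac12\sqrt{\kappa m}$ for the filter. Section \ref{sec:app} treats the advection-diffusion model of \cite{WJE}.

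\section{Kalman filter, smoother and LQ control in information form}\label{sec:form}
Throughout, $X$ is a real separable Hilbert space, the spaces $\mathcal E,\mathcal Y,U,Y$ are finite-dimensional, and $\Omega\subset\mathbb R^l$ is nonempty and compact. The operator, nuclear and Hilbert--Schmidt norms are denoted by $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{HS}$. Inequalities between self-adjoint operators refer to their quadratic forms. As in \cite{WJE}, $L^\infty_s$ denotes the strongly measurable, essentially bounded operator-valued functions. A mild evolution operator is a uniformly bounded family $M(t,s)$, $0\leqslant s\leqslant t\leqslant b$, strongly continuous in each variable, with $M(t,t)=I$ and $M(t,\tau)M(\tau,s)=M(t,s)$.

For $r=(r_1,\dots,r_m)\in\Omega^m$ we consider
\begin{equation}\label{system}
\begin{split}
x(t)&=M(t,0)x_0+\int_0^tM(t,s)D(s)\,d\omega(s),\\
dy_i(t)&=H_{r_i}(t)x(t)\,dt+d\nu_i(t),\qquad i=1,\dots,m.
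\end{split}
\end{equation}
Here $x_0$ is a centered Gaussian variable with nuclear covariance $P_0$, and $\omega,\nu_i$ are standard Wiener processes in $\mathcal E,\mathcal Y$. All of these are independent. We assume that $D\in L^\infty_s(0,b;\mathcal E,X)$ and that $\rho\mapsto H_\rho$ is continuous from $\Omega$ to $L^\infty_s(0,b;X,\mathcal Y)$. The coordinates of $r$ need not be distinct. Noise covariances are absorbed in $D$ and $H_\rho$, and known inputs are omitted because they do not affect the errors.

On $\mathcal Z=X\oplus L^2(0,b;\mathcal E)$ define
\[
Z(t)(\xi,w)=M(t,0)P_0^{1/2}\xi+\int_0^tM(t,s)D(s)w(s)\,ds.
\]
These operators are Hilbert--Schmidt, with norms bounded in $t$, and $K(t)=Z(t)Z(t)^*$ is the covariance of $x(t)$. We say that the system has \emph{signal-to-noise ratio at most $\kappa$}, where $\kappa>0$, if
\[
\max_{\rho\in\Omega}\|H_\rho\|_\infty^2\int_0^b\tr K(t)\,dt\leqslant\kappa.
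\]
Every system \eqref{system} has such a bound. Rescaling the state multiplies all covariances by the same number, so we may and do assume
\begin{equation}\label{normal}
\|H_\rho\|_\infty\leqslant1\quad(\rho\in\Omega),\qquad\int_0^b\tr K(t)\,dt\leqslant\kappa.
\end{equation}
For a measurable set $\Theta\subset[0,b]$ put
\[
J_r(t)=\sum_iH_{r_i}(t)^*H_{r_i}(t),\qquad A_r(\Theta)=\int_\Theta Z(t)^*J_r(t)Z(t)\,dt.
\]
Thus $A_r=\sum_iA_{r_i}$, and $\tr A_\rho(\Theta)\leqslant\int_\Theta\tr K\leqslant\kappa$ for $\rho\in\Omega$. Let $P_r(\tau|\Theta)$ be the error covariance of the best estimate of $x(\tau)$ from the increments $dy_i(t)$, $t\in\Theta$. For $\Theta=[0,t]$ we write $A_r(t)$ and $P_r(\tau|t)$. Then $P_r(t|t)$ is the filter covariance and $P_r(\tau|t)$, $\tau\leqslant t$, is the smoother covariance. The following least-squares formula is classical.

\begin{lemma}\label{lem:info}
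For all $r$, $\tau$ and $\Theta$,
\begin{equation}\label{info}
P_r(\tau|\Theta)=Z(\tau)\bigl(I+A_r(\Theta)\bigr)^{-1}Z(\tau)^*.
\end{equation}
\end{lemma}
\begin{proof}
Define $\mathcal G:\mathcal Z\to L^2(\Theta;\mathcal Y^m)$ by $\mathcal G\zeta=(H_{r_i}(\cdot)Z(\cdot)\zeta)_i$, so that $\mathcal G^*\mathcal G=A_r(\Theta)$. Let $v\in X$ and $f=Z(\tau)^*v$. All variables are jointly Gaussian, so the best estimate of $\langle x(\tau),v\rangle$ is linear. The estimate $\sum_i\int_\Theta\langle u_i,dy_i\rangle$ has mean square error
\begin{equation}\label{ls}
\|f-\mathcal G^*u\|^2+\|u\|^2.
\end{equation}
The minimum is attained at $u=(I+\mathcal G\mathcal G^*)^{-1}\mathcal Gf$ and equals $\langle(I+\mathcal G^*\mathcal G)^{-1}f,f\rangle$.
\end{proof}

For the control problem, let $T$ be a mild evolution operator, let $G\geqslant0$ be nuclear, let $C\in L^\infty_s(0,b;X,Y)$, and let $\rho\mapsto B_\rho\in L^\infty_s(0,b;U,X)$ be continuous. The state and the cost are
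\begin{gather*}
x(t)=T(t,t_0)x_0+\sum_i\int_{t_0}^tT(t,s)B_{r_i}(s)u_i(s)\,ds,\\
\langle Gx(b),x(b)\rangle+\int_{t_0}^b\Bigl(\|C(s)x(s)\|^2+\sum_i\|u_i(s)\|^2\Bigr)ds.
\end{gather*}
The minimal cost is $\langle\Pi_r(t_0)x_0,x_0\rangle$, where $\Pi_r$ solves the integral Riccati equation \cite{Gibson,WJE}.

\begin{lemma}\label{lem:dual}
Define $O(t):X\to X\oplus L^2(0,b;Y)$ by
\[
O(t)x=\bigl(G^{1/2}T(b,t)x,\ 1_{[t,b]}(\cdot)C(\cdot)T(\cdot,t)x\bigr).
\]
Then $\Pi_r(t_0)$ is the right side of \eqref{info} with $Z=O^*$, $H_\rho=B_\rho^*$, $\tau=t_0$ and $\Theta=[t_0,b]$.
\end{lemma}
\begin{proof}
The cost equals
\[
\Bigl\|O(t_0)x_0+\sum_i\int_{t_0}^bO(s)B_{r_i}(s)u_i(s)\,ds\Bigr\|^2+\|u\|^2,
\]
which is \eqref{ls} with $-u$ in place of $u$.
\end{proof}

The operators $O(t)$ are again Hilbert--Schmidt with bounded norms. For the control problem, $K(t)=O(t)^*O(t)$ is the cost operator of the uncontrolled system, and we define $\kappa$ and normalize as before.

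We now measure the loss of a fixed placement. Let $\|\cdot\|_\bullet$ be either $\|\cdot\|$ or $\|\cdot\|_1$; all results hold for both choices. Put
\[
\ell_r(\tau|t)=\|P_r(\tau|t)\|_\bullet,\qquad\hat\ell_m(\tau|t)=\min_{r\in\Omega^m}\ell_r(\tau|t).
\]
The minimum exists because $(\rho,t)\mapsto A_\rho(t)$ is norm continuous.

\begin{definition}
The \emph{filter ratio} $\alpha^f(m,N)$ is the infimum of all $\alpha\geqslant1$ for which some $\hat r\in\Omega^N$ satisfies
\[
\ell_{\hat r}(t|t)\leqslant\alpha\,\hat\ell_m(t|t)\quad\text{for all }t\in[0,b].
\]
The \emph{smoother ratio} $\alpha^s(m,N)$ and the \emph{control ratio} $\alpha^c(m,N)$ are defined in the same way, with $P_r(0|t)$ and $\Pi_r(t)$ in place of $P_r(t|t)$. Their suprema over all systems with signal-to-noise ratio at most $\kappa$ are denoted by $\alpha^f_\kappa$, $\alpha^s_\kappa$ and $\alpha^c_\kappa$.
\end{definition}

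Since $0\leqslant A_r\leqslant m\kappa I$, all these ratios are at most $1+m\kappa$. Most of our upper bounds come from a stronger property.

\begin{definition}
A placement $\hat r$ \emph{$\alpha$-dominates $\Omega^m$ on $\Theta$} if
\begin{equation}\label{dom}
mA_\rho(\Theta)\leqslant(\alpha-1)I+\alpha A_{\hat r}(\Theta)\quad\text{for all }\rho\in\Omega.
\end{equation}
\end{definition}

Averaging \eqref{dom} over the coordinates of $r\in\Omega^m$ gives $I+A_r(\Theta)\leqslant\alpha(I+A_{\hat r}(\Theta))$. Inversion reverses the order, so \eqref{dom} implies
\begin{equation}\label{order}
P_{\hat r}(\tau|\Theta)\leqslant\alpha P_r(\tau|\Theta)\quad\text{for all }r\in\Omega^m,\ \tau\in[0,b].
\end{equation}

\section{Existence of time-uniform locations}\label{sec:exist}
For $\sigma>0$ and a placement $r$ of any length, define
\begin{equation}\label{Phi}
\Phi_\sigma(r)=\sigma\int_0^b\tr\bigl[K(t)(\sigma I+J_r(t))^{-1}\bigr]\,dt.
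\end{equation}
This function is continuous on $\Omega^N$ and has values in $[0,\kappa]$. We shall show that, at a minimizer, every possible sensor is a combination of the installed ones plus a remainder of small variance. The comparison of a design with its one-point exchanges goes back to Fedorov \cite{Fedorov}; see \cite{MSTX} for approximation bounds obtained by averaging over exchanges.

\begin{lemma}\label{lem:exchange}
Let $\sigma>1/2$ and $\eta\geqslant0$. Suppose that no replacement of one coordinate of $\hat r\in\Omega^N$ lowers $\Phi_\sigma$ by more than $\eta$. Then, for all $\rho\in\Omega$ and all measurable $\Theta\subset[0,b]$,
\begin{equation}\label{key}
(2\sigma-1)A_\rho(\Theta)\leqslant A_{\hat r}(\Theta)+\Bigl(\frac{\sigma(\sigma+1)\kappa}{N+1}+4\sigma^2\eta\Bigr)I.
\end{equation}
\end{lemma}
\begin{proof}
Let $r^+=(r_0,\dots,r_N)=(\rho,\hat r_1,\dots,\hat r_N)$, and let $r^{(i)}$ be $r^+$ with the coordinate $r_i$ deleted. Thus $r^{(0)}=\hat r$. Suppressing $t$, write
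\[
H_i=H_{r_i},\quad J=J_{r^+},\quad R=(\sigma I+J)^{-1},\quad R_i=(\sigma I+J-H_i^*H_i)^{-1},
\]
and put $q_i=\sigma\int_0^b\|H_iRZ\|_{HS}^2\,dt$. Since $\sigma x/(\sigma+x)^2\leqslant1/4$ for $x\geqslant0$,
\begin{equation}\label{sumq}
\sum_{i=0}^Nq_i=\int_0^b\tr(K\,\sigma RJR)\,dt\leqslant\frac\kappa4.
\end{equation}
Two applications of the resolvent identity give
\[
R_i-R=RH_i^*(I+H_iR_iH_i^*)H_iR.
\]
By \eqref{normal}, $0\leqslant H_iR_iH_i^*\leqslant\sigma^{-1}I$. Hence
\[
q_i\leqslant\Phi_\sigma(r^{(i)})-\Phi_\sigma(r^+)\leqslant(1+\sigma^{-1})q_i.
\]
Up to order, $r^{(i)}$ differs from $\hat r$ in at most one coordinate. Therefore $\Phi_\sigma(r^{(0)})\leqslant\Phi_\sigma(r^{(i)})+\eta$, and so $q_0\leqslant(1+\sigma^{-1})q_i+\eta$ for $i=0,\dots,N$. Averaging and using \eqref{sumq}, we obtain
\begin{equation}\label{q0}
4\sigma^2q_0\leqslant\frac{\sigma(\sigma+1)\kappa}{N+1}+4\sigma^2\eta.
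\end{equation}

Every $z\in X$ can be written as $z=RJz+\sigma Rz$, and $(RJ)^2\leqslant J/(4\sigma)$. Consequently,
\[
\|H_0z\|^2\leqslant2\|RJz\|^2+2\sigma^2\|H_0Rz\|^2\leqslant\frac1{2\sigma}\langle Jz,z\rangle+2\sigma^2\|H_0Rz\|^2.
\]
As $J=J_{\hat r}+H_0^*H_0$, this gives
\[
(2\sigma-1)\|H_0z\|^2\leqslant\langle J_{\hat r}z,z\rangle+4\sigma^3\|H_0Rz\|^2.
\]
Take $z=Z(t)\zeta$ and integrate over $\Theta$. The last term contributes at most $4\sigma^2q_0\|\zeta\|^2$, and \eqref{q0} yields \eqref{key}.
\end{proof}

\begin{theorem}\label{thm:main}
Let the signal-to-noise ratio be at most $\kappa$. Let $m,N\in\mathbb N$ and $\alpha>1$ satisfy
\begin{equation}\label{count}
N+1\geqslant\frac{\kappa(m+\alpha)(m+3\alpha)}{4\alpha(\alpha-1)},
\end{equation}
and put $\sigma=(m+\alpha)/(2\alpha)$. Then every minimizer $\hat r$ of $\Phi_\sigma$ on $\Omega^N$ $\alpha$-dominates $\Omega^m$ on every measurable $\Theta\subset[0,b]$. In particular,
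\[
P_{\hat r}(\tau|t)\leqslant\alpha P_r(\tau|t)\quad\text{for all }r\in\Omega^m,\ \tau,t\in[0,b].
\]
For the control problem, the corresponding minimizer satisfies $\Pi_{\hat r}(t_0)\leqslant\alpha\Pi_r(t_0)$ for all $r\in\Omega^m$ and $t_0\in[0,b]$.
\end{theorem}
\begin{proof}
A minimizer exists by compactness, and it satisfies \eqref{key} with $\eta=0$. We have
\[
2\sigma-1=\frac m\alpha,\qquad\alpha\sigma(\sigma+1)=\frac{(m+\alpha)(m+3\alpha)}{4\alpha}.
\]
Multiplying \eqref{key} by $\alpha$ and using \eqref{count} gives \eqref{dom}. The remaining statements follow from \eqref{order} and Lemma \ref{lem:dual}.
\end{proof}

The proof only requires that no single exchange improves $\hat r$. Since $\Theta$ and $\tau$ are arbitrary, the same placement also covers prediction, moving assimilation windows and interruptions of the whole data stream.

\section{Convergence of time-uniform locations}\label{sec:conv}
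Let $\mathbf P_n$ be orthogonal projections onto finite-dimensional subspaces $X_n$, converging strongly to $I$. Consider approximations of \eqref{system} with mild evolution operators $M_n$ on $X_n$, initial covariances $P_{0,n}$, noise operators $\mathbf P_nD$ and sensors $H_\rho\mathbf P_n$. Operators on $X_n$ are extended by zero on $X_n^\perp$. We assume:
\begin{itemize}
\item[(A1)] $\sup_{n,t,s}\|M_n(t,s)\|<\infty$, and $M_n(t,s)\to M(t,s)$ strongly for all $s\leqslant t$;
\item[(A2)] $\|P_{0,n}-P_0\|_1\to0$.
\end{itemize}
Let $K_n$ and $\Phi_{\sigma,n}$ be the state covariance and the functional \eqref{Phi} of the $n$th approximation.

\begin{theorem}
Assume (A1), (A2) and the hypotheses of Theorem \ref{thm:main}, and let $\hat r^n$ minimize $\Phi_{\sigma,n}$ on $\Omega^N$. Then every accumulation point of $(\hat r^n)$ minimizes $\Phi_\sigma$. If \eqref{count} is strict, then for all large $n$ the placement $\hat r^n$ itself $\alpha$-dominates $\Omega^m$ on every measurable $\Theta$ for the original system.
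\end{theorem}
\begin{proof}
If bounded operators $F_n$ converge strongly to $F$ and $Q\geqslant0$ is nuclear, then $F_nQ^{1/2}\to FQ^{1/2}$ in Hilbert--Schmidt norm. Hence $F_nQF_n^*\to FQF^*$ in nuclear norm. Apply this to the terms of
\[
K(t)=M(t,0)P_0M(t,0)^*+\int_0^tM(t,s)D(s)D(s)^*M(t,s)^*\,ds.
\]
With (A1), (A2) and dominated convergence, we get $\int_0^b\|K_n-K\|_1\,dt\to0$. The resolvent identity gives
\[
|\Phi_{\sigma,n}(r)-\Phi_\sigma(r)|\leqslant\int_0^b\Bigl(\|K_n-K\|_1+\sigma^{-1}\|\mathbf P_nJ_r\mathbf P_n-J_r\|\tr K\Bigr)dt,
\]
which tends to zero because $J_r(t)$ has finite rank. It also gives
\[
|\Phi_{\sigma,n}(r)-\Phi_{\sigma,n}(r')|\leqslant\frac2\sigma\int_0^b\tr K_n\,dt\ \sum_i\|H_{r_i}-H_{r_i'}\|_\infty.
\]
The functions $\Phi_{\sigma,n}$ are therefore equicontinuous, and the convergence is uniform on $\Omega^N$. Thus $\eta_n=\Phi_\sigma(\hat r^n)-\min\Phi_\sigma\to0$, which proves the first claim. The second follows from Lemma \ref{lem:exchange} with $\eta=\eta_n$.
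\end{proof}

\section{Sharp bounds for the Kalman filter and LQ control}\label{sec:sharp}
One might expect a better bound if only the scalar filter cost is required to be near-optimal. We show that there is asymptotically none. The example consists of parallel channels with a common constant flow. The initial profiles are chosen so that, as the channels empty, each of them in turn carries almost all the remaining variance.

\begin{lemma}\label{lem:channels}
Let $(a_k)_{k\geqslant1}$ and $(\delta_k)_{k\geqslant1}$ be positive sequences with $\sum a_k<\kappa$. There is a time-invariant advection system with $D=0$, time-invariant scalar sensors, $\Omega=\{0\}\cup\{1/k:k\geqslant1\}$ and signal-to-noise ratio at most $\kappa$, and there are times $t_k$ and numbers $\gamma_k>0$, such that
\begin{equation}\label{focus}
\frac1{1+n_ka_k}\leqslant\frac{\ell_r(t_k|t_k)}{\gamma_k}\leqslant\frac1{1+n_ka_k}+\delta_k
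\end{equation}
for every $k$ and every placement $r$. Here $n_k$ is the number of coordinates of $r$ equal to $1/k$.
\end{lemma}
\begin{proof}
Choose $\eta\in(0,1)$ and $h_j\in(0,1]$ with $h_j\to0$ and $\sum a_j/h_j^2\leqslant(1-\eta)\kappa$. Put $p_j=2a_j/((1-\eta)h_j^2)$, so that $\sum p_j\leqslant2\kappa$. Choose $L$ with
\begin{equation}\label{L}
\int_0^Le^{-2s}\bigl(1-e^{-2(L-s)}\bigr)^2ds\geqslant\frac{1-\eta}2.
\end{equation}
Let $b=L+1$, and take times $L=s_0<t_1<s_1<t_2<\cdots$ tending to $b$. Choose $Q_k\geqslant1$ with $2\kappa e^{-Q_k}\leqslant\delta_kp_k$.

Define continuous functions $c_j$ on $[0,b)$ as follows. On $[0,L]$ let $c_j=0$. For each $k$, let $c_j$ increase linearly by $Q_k$ on $[s_{k-1},t_k]$ if $j\neq k$, and on $[t_k,s_k]$ if $j=k$. On the other of these two intervals let it be constant. Then $w_j(t)=e^{-2t-c_j(t)}$ decreases from $1$ to $0$ on $[0,b)$, and
\begin{equation}\label{w}
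w_j(t_k)=e^{-Q_k}w_k(t_k),\qquad j\neq k.
\end{equation}
Put $\phi_j=\sqrt{-w_j'}$. Note that $\phi_j(\xi)=\sqrt2e^{-\xi}$ on $(0,L)$.

Let $X=L^2(0,b;\ell^2)$ and $M(t,s)=\mathcal S(t-s)$, where $(\mathcal S(t)f)(\xi)=f(\xi+t)$ and $f$ is extended by zero. With independent standard normal variables $\zeta_j$ and the unit vectors $e_j$ of $\ell^2$, set
\[
x_0=\sum_j\sqrt{p_j}\,\zeta_j\phi_je_j,\qquad H_{1/j}f=h_j\int_0^L\sqrt2e^{-\xi}f_j(\xi)\,d\xi,\qquad H_0=0.
\]
Then $\|H_{1/j}\|\leqslant h_j$, so the sensors depend continuously on $\rho\in\Omega$. Since $\|\mathcal S(t)\phi_je_j\|^2=w_j(t)\leqslant e^{-2t}$, we have $\int_0^b\tr K\leqslant\frac12\sum p_j\leqslant\kappa$.

One sensor at $1/j$ provides, by time $t$, the information
\[
i_j(t)=p_j\int_0^t\bigl(H_{1/j}\mathcal S(s)\phi_je_j\bigr)^2ds
\]
about $\zeta_j$, and none about the other coefficients. For $s\leqslant L$ we have $H_{1/j}\mathcal S(s)\phi_je_j\geqslant h_je^{-s}(1-e^{-2(L-s)})$. Thus $i_j(t_j)\geqslant a_j$ by \eqref{L}. Keeping $p_j$ fixed, reduce the gain of $H_{1/j}$ so that $i_j(t_j)=a_j$.

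The channels are orthogonal, so the nonzero eigenvalues of $P_r(t_k|t_k)$ are $p_jw_j(t_k)/(1+n_ji_j(t_k))$. Put $\gamma_k=p_kw_k(t_k)$. The eigenvalue with $j=k$ is $\gamma_k/(1+n_ka_k)$. By \eqref{w}, the others sum to at most $2\kappa e^{-Q_k}w_k(t_k)\leqslant\delta_k\gamma_k$. This proves \eqref{focus} for both norms.
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix $\kappa>0$, and let $\alpha_\kappa$ be either $\alpha^f_\kappa(m,N)$ or $\alpha^c_\kappa(m,N)$. For all $m,N\geqslant1$,
\begin{equation}\label{lower}
\alpha_\kappa(\alpha_\kappa-1)\geqslant\frac{\kappa m^2}{4N+1/\kappa}.
\end{equation}
Moreover,
\[
\alpha_\kappa(\alpha_\kappa-1)=(1+o(1))\frac{\kappa m^2}{4N}\qquad\text{as }\min\{m,N\}\to\infty,
\]
and $\alpha_\kappa=\frac12\sqrt{\kappa m}+O(1)$ for $N=m\to\infty$. These statements remain true if the supremum is restricted to time-invariant systems with contraction semigroups.
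\end{theorem}
\begin{proof}
Consider first the filter. Fix $d\in\mathbb N$. Apply Lemma \ref{lem:channels} with $a_1=\dots=a_d=a<\kappa/d$, with the remaining $a_k$ sufficiently small, and with all $\delta_k=\delta$. Every $\hat r\in\Omega^N$ has $n_k\leqslant N/d$ for some $k\leqslant d$. Compare it at time $t_k$ with $m$ sensors at $1/k$. By \eqref{focus},
\[
\alpha_\kappa\Bigl(\frac1{1+ma}+\delta\Bigr)\geqslant\frac1{1+Na/d}.
\]
Let $\delta\to0$ and $a\to\kappa/d$, and write $\varepsilon=\alpha_\kappa-1$. We obtain
\[
\alpha_\kappa\kappa N\geqslant m\kappa d-\varepsilon d^2.
\]
This holds for all integers $d\geqslant0$, so $\varepsilon>0$. For an integer $d$ nearest to $m\kappa/(2\varepsilon)$, the right side is at least $m^2\kappa^2/(4\varepsilon)-\varepsilon/4$. Hence $4\alpha_\kappa\varepsilon N+\varepsilon^2/\kappa\geqslant\kappa m^2$, which implies \eqref{lower}.

For the control problem take $T(t,s)=\mathcal S(t-s)^*$, $G=P_0$, $C=0$ and $B_\rho=H_\rho^*$. By Lemma \ref{lem:dual}, $\Pi_r(b-t)=P_r(t|t)$, and $\kappa$ is unchanged. So \eqref{lower} holds in this case too.

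For the upper bound, fix $\eta>0$ and let $\alpha>1$ solve $\alpha(\alpha-1)=(1+\eta)\kappa m^2/(4N)$. Then
\[
\frac\alpha m\leqslant\frac1m+\sqrt{\frac{(1+\eta)\kappa}{4N}}\longrightarrow0,
\]
so \eqref{count} holds when $m$ and $N$ are large. Theorem \ref{thm:main} gives $\alpha_\kappa\leqslant\alpha$.

Finally, let $N=m>\kappa$, $c=\frac12\sqrt{\kappa/m}$ and $\alpha=(1+cm)/(1-2c)$. Then $4m(\alpha-1)^2=\kappa(m+2\alpha)^2$, which implies \eqref{count}. Thus $\alpha_\kappa\leqslant\alpha=\frac12\sqrt{\kappa m}+O(1)$, and \eqref{lower} gives the reverse bound.
\end{proof}

For a fixed tolerance $\alpha>1$, therefore, the number of devices needed in the worst case to compete with $m$ at all times is asymptotic to $\kappa m^2/(4\alpha(\alpha-1))$. The examples in the proof depend on $m$ and $N$. The exponent is also sharp for a single system.

\begin{corollary}
There is a time-invariant advection system and a constant $c>0$ such that $\alpha^f(m,m)\geqslant c\sqrt m/\log m$ for all large $m$.
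\end{corollary}
\begin{proof}
Use Lemma \ref{lem:channels} with $a_k=1/(k\log^2(k+1))$, $\delta_k=1/k$ and any $\kappa>\sum a_k$. Let $d=\lceil\sqrt m/\log m\rceil$. Every $\hat r\in\Omega^m$ has $n_k\leqslant m/d$ for some $k\in(d,2d]$, and there $a_k$ is of order $d/m$. By \eqref{focus}, $\ell_{\hat r}(t_k|t_k)/\gamma_k$ is bounded below by a positive constant, while $\hat\ell_m(t_k|t_k)/\gamma_k=O(1/d)$.
\end{proof}

\section{Time-uniform locations and the spectrum of the signal}\label{sec:spec}
So far only the total variance of the signal has been used. For observation windows of the form $[0,t]$, its distribution over modes gives finer bounds. Let
\[
\Lambda=\int_0^bZ(t)^*Z(t)\,dt.
\]
Its nonzero eigenvalues are those of the covariance of the trajectory $x(\cdot)$ in $L^2(0,b;X)$. Let $\lambda_1\geqslant\lambda_2\geqslant\dots\geqslant0$ be summable. We say that a system with $\|H_\rho\|_\infty\leqslant1$ has \emph{spectrum at most $(\lambda_j)$} if the $j$th largest eigenvalue of $\Lambda$ is at most $\lambda_j$ for every $j$. Put
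\[
\mathcal R(u)=\sum_j\log_+(u\lambda_j),\qquad\log_+=\max\{\log,0\}.
\]
This is twice the reverse water-filling rate of a Gaussian source with variances $\lambda_j$ at level $1/u$.

The next proof adds a sensor at the earliest time at which domination fails. It counts the steps by a determinant, a device familiar from sequential least squares \cite{APS} and online row sampling \cite{CMP}. Adding a violating element is also the construction used for spectral spanners in \cite{IMOR}.

\begin{theorem}\label{thm:specup}
Let the system have spectrum at most $(\lambda_j)$, and let $\alpha>1$ and $0<\vartheta<1$. If
\begin{equation}\label{specup}
N\geqslant\frac{m+\alpha}{(1-\vartheta)\alpha}\,\mathcal R\Bigl(\frac{m+\alpha}{\vartheta(\alpha-1)}\Bigr),
\end{equation}
then some $\hat r\in\Omega^N$ $\alpha$-dominates $\Omega^m$ on $[0,t]$ for every $t\in[0,b]$.
\end{theorem}
\begin{proof}
Suppose that $r_1,\dots,r_{n-1}$ have been chosen, and let
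\[
V_n=\Bigl\{(\rho,t):\lambda_{\max}\Bigl(mA_\rho(t)-\alpha\sum_{i<n}A_{r_i}(t)\Bigr)\geqslant\alpha-1\Bigr\},
\]
where $\lambda_{\max}$ denotes the top of the spectrum. If $V_n$ is empty, then \eqref{dom} holds on all $[0,t]$ and we stop. Otherwise $V_n$ is compact, and we choose $(r_n,t_n)\in V_n$ with $t_n$ minimal. The sets $V_n$ decrease, so $t_1\leqslant t_2\leqslant\cdots$.

The operator that defines $V_n$ at $(r_n,t_n)$ is compact. Let $\zeta$ be a unit eigenvector for its largest eigenvalue, and put
\[
A=A_{r_n}(t_n),\qquad g_n=\frac{A\zeta}{\langle A\zeta,\zeta\rangle^{1/2}},\qquad S_n=I+\frac\alpha{\alpha-1}\sum_{i\leqslant n}g_i\otimes g_i.
\]
By the Cauchy--Schwarz inequality, $g_n\otimes g_n\leqslant A\leqslant\Lambda$. For $i<n$ we have $g_i\otimes g_i\leqslant A_{r_i}(t_i)\leqslant A_{r_i}(t_n)$, and hence
\[
m\langle g_n,\zeta\rangle^2=m\langle A\zeta,\zeta\rangle\geqslant(\alpha-1)\langle S_{n-1}\zeta,\zeta\rangle.
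\]
It follows that $\langle S_{n-1}^{-1}g_n,g_n\rangle\geqslant(\alpha-1)/m$, so $\det S_n\geqslant(1+\alpha/m)\det S_{n-1}$. With $\beta=\alpha/(m+\alpha)\leqslant\log(1+\alpha/m)$, we get
\begin{equation}\label{detlow}
\log\det S_n\geqslant\beta n.
\end{equation}

On the other hand, $g_i\otimes g_i\leqslant\Lambda$ implies $g_i=\Lambda^{1/2}v_i$ with $\|v_i\|\leqslant1$. Let $(e_j)$ be orthonormal eigenvectors for the nonzero eigenvalues of $\Lambda$, in decreasing order, and let $x_j=\sum_{i\leqslant n}\langle v_i,e_j\rangle^2$. Then $\sum_jx_j\leqslant n$. For $c,x\geqslant0$ and $s>0$,
\[
\log(1+cx)\leqslant sx+\log_+(c/s),
\]
because $1+cx\leqslant\max\{1,c/s\}(1+sx)$. Hadamard's inequality and the choice $s=\vartheta\beta$ give
\[
\log\det S_n\leqslant\sum_j\log\Bigl(1+\frac{\alpha\lambda_jx_j}{\alpha-1}\Bigr)\leqslant\vartheta\beta n+\mathcal R\Bigl(\frac{m+\alpha}{\vartheta(\alpha-1)}\Bigr).
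\]
Together with \eqref{detlow}, this bounds $n$ by the right side of \eqref{specup}. The construction therefore stops with at most $N$ sensors. Adding further sensors preserves \eqref{dom}.
\end{proof}

For every spectrum there is a corresponding lower bound, again for the scalar cost.

\begin{theorem}\label{thm:speclow}
Let $\alpha>1$, $0<\vartheta<1$ and
\begin{equation}\label{speclow}
N<\frac{(1-\vartheta)m}\alpha\,\mathcal R\Bigl(\frac{\vartheta(1-\vartheta)m}{\alpha-1}\Bigr).
\end{equation}
Then there is a finite-dimensional time-varying system with $D=0$, scalar sensors and spectrum at most $(\lambda_j)$ for which $\alpha^f(m,N)\geqslant\alpha$. If $\lambda_2=0$, the state can be taken scalar and constant in time.
\end{theorem}
\begin{proof}
Put $q=1/(1-\vartheta)$ and $u_k=(\alpha-1)q^k/m$ for $k\geqslant0$. Let $k_j$ be the number of $k\geqslant1$ with $u_k\leqslant\vartheta\lambda_j$, and let $d$ be the number of $j$ with $k_j\geqslant1$. For $j\leqslant d$ we have $\sum_{k=1}^{k_j}u_k<\lambda_j$. From $u_{k_j+1}>\vartheta\lambda_j$ and $\log q\leqslant\vartheta/(1-\vartheta)$ we obtain
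\[
\vartheta k_j\geqslant(1-\vartheta)\log_+\frac{\vartheta(1-\vartheta)m\lambda_j}{\alpha-1}.
\]
Thus \eqref{speclow} implies
\begin{equation}\label{short}
N<\frac{m\vartheta}\alpha\sum_jk_j.
\end{equation}

For $j\leqslant d$ choose $0=t_{j,0}<\dots<t_{j,k_j}<1$ with $\lambda_j(t_{j,k}-t_{j,k-1})>u_k$, such that all positive $t_{j,k}$ are distinct. On $[0,1]$ take $X=\mathbb R^d$, $P_0=\diag(\lambda_j)$ and $M(t,s)=\diag(w_j(t)/w_j(s))$. Here the functions $w_j:[0,1]\to(0,1]$ are continuous and equal to $1$ outside small neighborhoods of the positive times $t_{i,k}$. They satisfy $w_j(0)=1$ and, for a small $\delta>0$,
\[
w_j(t_{j,k})=1,\qquad w_i(t_{j,k})=\delta\qquad(i\neq j,\ k\geqslant1).
\]
The spectrum is at most $(\lambda_j)$. The finite set $\Omega$ is indexed by the pairs $(j,k)$, $1\leqslant k\leqslant k_j$. The sensor $(j,k)$ measures the $j$th coordinate with constant gain during $(t_{j,k-1},t_{j,k})$ and vanishes at other times. If the neighborhoods are small enough, then $\lambda_j\int_{t_{j,k-1}}^{t_{j,k}}w_j^2\geqslant u_k$. We choose the gain, which is at most $1$, so that its square times this quantity equals $u_k$.

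For a placement $r$ with multiplicities $n_{j,k}$, let $U_{j,k}=\sum_{i\leqslant k}n_{j,i}u_i$. By \eqref{info},
\begin{equation}\label{read}
\frac{\lambda_j}{1+U_{j,k}}\leqslant\ell_r(t_{j,k}|t_{j,k})\leqslant\frac{\lambda_j}{1+U_{j,k}}+\delta^2\sum_i\lambda_i.
\end{equation}
Suppose that $\alpha(1+U_{j,k})\geqslant1+mu_k$ for all $(j,k)$, that is, $U_{j,k}\geqslant\frac m\alpha(u_k-u_0)$. Since $1/u_k$ decreases, summation by parts gives
\[
\sum_kn_{j,k}=\sum_{k=1}^{k_j}\frac{U_{j,k}-U_{j,k-1}}{u_k}\geqslant\frac m\alpha\sum_{k=1}^{k_j}\frac{u_k-u_{k-1}}{u_k}=\frac{m\vartheta}\alpha k_j.
\]
By \eqref{short}, this is impossible for $r\in\Omega^N$. Hence every such $r$ has a pair $(j,k)$ with $\alpha(1+U_{j,k})<1+mu_k$. These finitely many strict inequalities do not involve $\delta$. For small $\delta$, comparison with $m$ copies of the sensor $(j,k)$ in \eqref{read} gives $\ell_r(t_{j,k}|t_{j,k})>\alpha\hat\ell_m(t_{j,k}|t_{j,k})$. If $d=1$, we can take $w_1\equiv1$.
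\end{proof}

\begin{corollary}\label{cor:rates}
Fix $c>0$. As $m\to\infty$, the supremum of $\alpha^f(m,m)$ over the systems with spectrum at most $(\lambda_j)$ is
\begin{enumerate}
\item of exact order $m^{1/(p+1)}$, if $\lambda_j=cj^{-p}$ with $p>1$;
\item $(\frac23+o(1))(\log m)^{3/2}$, if $\lambda_j=ce^{-j^2}$;
\item $(d+o(1))\log m$, if exactly $d\geqslant1$ of the $\lambda_j$ are nonzero.
\end{enumerate}
Every fixed system satisfies $\alpha^f(m,m)=o(\sqrt m)$.
\end{corollary}
\begin{proof}
In the first case $\mathcal R(u)$ is of order $u^{1/p}$. Take $\vartheta=1/2$, $N=m$ and $\alpha=Cm^{1/(p+1)}$. For large $m$, \eqref{specup} holds if $C$ is large and \eqref{speclow} holds if $C$ is small.

In the other two cases $\mathcal R(u)\sim\frac23(\log u)^{3/2}$ and $\mathcal R(u)\sim d\log u$, respectively. Take $\alpha=C\mathcal R(m)$. The right sides of \eqref{specup} and \eqref{speclow} are asymptotic to $m/((1-\vartheta)C)$ and $(1-\vartheta)m/C$. Now let $\vartheta$ be arbitrarily small.

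Finally, $\log_+(u\lambda_j)/u\leqslant\lambda_j$, so dominated convergence gives $\mathcal R(u)=o(u)$ for every summable sequence. Hence, for each $C>0$, \eqref{specup} eventually holds with $N=m$ and $\alpha=C\sqrt m$.
\end{proof}

\section{Time-uniform locations based on the Kalman smoother}\label{sec:smooth}
The filter estimates a quantity that changes with $t$. The smoother of the initial state has a fixed target, and this reduces the worst-case ratio from a square root to a logarithm. We shall mix the optimal placements for several times and then round the mixture. For a finitely supported probability measure $\mu$ on $\Omega$, put $A_\mu(t)=\int A_\rho(t)\,\mu(d\rho)$.

We use the matrix Bernstein inequality with intrinsic dimension, due to Minsker, in the form \cite[Theorem 7.7.1]{Tropp}. Let $Y_i$ be finitely many independent centered symmetric random matrices with $Y_i\leqslant LI$. Let $V\geqslant\sum\mathbf EY_i^2$ and $v=\|V\|>0$. Then, for $\eta\geqslant\sqrt v+L/3$,
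\begin{equation}\label{bernstein}
\mathbf P\Bigl\{\lambda_{\max}\Bigl(\sum_iY_i\Bigr)\geqslant\eta\Bigr\}\leqslant\frac{4\tr V}v\exp\Bigl(-\frac{\eta^2/2}{v+L\eta/3}\Bigr).
\end{equation}

\begin{lemma}\label{lem:round}
For $\kappa>0$ and $0<\eta<1$ there is $m_0=m_0(\kappa,\eta)$ with the following property. For every system with signal-to-noise ratio at most $\kappa$, every $\mu$ as above and every $m\geqslant m_0$, some $\hat r\in\Omega^m$ satisfies
\[
I+A_{\hat r}(t)\geqslant(1-\eta)^3\bigl(I+mA_\mu(t)\bigr)\quad\text{for all }t\in[0,b].
\]
\end{lemma}
\begin{proof}
Let $N_0=\lfloor\eta m\rfloor$ and $n=m-N_0$. Define $\sigma>0$ by $\sigma(\sigma+1)\kappa=N_0+1$. For large $m$ we have $\sigma>1/2$, and $L=1/(2\sigma-1)=O(m^{-1/2})$ with a constant depending only on $\kappa$ and $\eta$. Lemma \ref{lem:exchange} provides $r^0\in\Omega^{N_0}$ with
\[
A_\rho(t)\leqslant L\bigl(I+A_{r^0}(t)\bigr)\quad\text{for all }\rho,t.
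\]
Draw $\rho_1,\dots,\rho_n$ independently from $\mu$, and let $\hat r=(r^0,\rho_1,\dots,\rho_n)$.

Fix $t$, and put $S=I+A_{r^0}(t)+nA_\mu(t)$ and $F_i=S^{-1/2}A_{\rho_i}(t)S^{-1/2}$. Then
\[
0\leqslant F_i\leqslant LI,\qquad n\mathbf EF_1\leqslant I,\qquad\tr(n\mathbf EF_1)\leqslant m\kappa.
\]
These bounds are preserved by compression to a finite-dimensional subspace. For such a compression, $Y_i=\mathbf EF_i-F_i$ satisfies $Y_i\leqslant LI$ and $\sum\mathbf EY_i^2\leqslant Ln\mathbf EF_1$. Obtain $V$ from the last matrix by raising its largest eigenvalue to $L$. Then $v=L$ and $\tr V\leqslant L(m\kappa+1)$. For large $m$, \eqref{bernstein} applies. Exhausting $\mathcal Z$ by increasing subspaces, we find that $\sum_i(\mathbf EF_i-F_i)\leqslant\eta I$ except with probability at most $4(m\kappa+1)e^{-\eta^2/(4L)}$. Outside this exceptional event,
\begin{equation}\label{grid}
I+A_{\hat r}(t)\geqslant(1-\eta)S\geqslant(1-\eta)^2\bigl(I+mA_\mu(t)\bigr).
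\end{equation}

Divide $[0,b]$ into at most $m\kappa/\eta+1$ intervals, on each of which $m\int\tr K\leqslant\eta$. Since $L=O(m^{-1/2})$, a union bound shows that for $m\geqslant m_0(\kappa,\eta)$ some outcome satisfies \eqref{grid} at all left endpoints. If $t$ lies in an interval with left endpoint $s$, then $A_{\hat r}(t)\geqslant A_{\hat r}(s)$ and $I+mA_\mu(t)\leqslant(1+\eta)(I+mA_\mu(s))$. This proves the claim.
\end{proof}

The mixture below has logarithmically distributed weights, as in online search and one-way trading \cite{EFKT}. It uses the superadditivity of information functions, which is standard in experimental design \cite{Pukelsheim}.

\begin{theorem}\label{thm:smooth}
For every fixed $\kappa>0$,
\[
\alpha^s_\kappa(m,m)=(1+o(1))\log m\qquad\text{as }m\to\infty.
\]
\end{theorem}
\begin{proof}
For the lower bound, apply Theorem \ref{thm:speclow} with $\lambda_1=\kappa$, $\lambda_2=0$, $N=m$ and $\alpha=(1-2\vartheta)\log m$, where $\vartheta$ is small. Condition \eqref{speclow} holds for large $m$. The state is constant, so $P_r(0|t)=P_r(t|t)$ and $\alpha^s_\kappa(m,m)\geqslant\alpha$.

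For the upper bound we may assume $P_0\neq0$. For bounded, self-adjoint, coercive $S$ on $\mathcal Z$ put
\[
\varphi(S)=\frac{\|P_0\|_\bullet}{\|Z(0)S^{-1}Z(0)^*\|_\bullet}.
\]
This function is monotone and homogeneous of degree one. Moreover, $1/\varphi$ is convex, because inversion is operator convex. Applying this to the convex combination of $S_1/\varphi(S_1)$ and $S_2/\varphi(S_2)$ with weights proportional to $\varphi(S_1)$ and $\varphi(S_2)$ gives
\begin{equation}\label{super}
\varphi(S_1+S_2)\geqslant\varphi(S_1)+\varphi(S_2).
\end{equation}

Let $\hat\varphi(t)=\max_{r\in\Omega^m}\varphi(I+A_r(t))=\|P_0\|_\bullet/\hat\ell_m(0|t)$. It is continuous and nondecreasing, with $\hat\varphi(0)=1$ and $\hat\varphi(b)\leqslant1+m\kappa$. Fix $\eta\in(0,1)$ and put $q=1+\eta$. For each $k\geqslant0$ with $q^k\leqslant\hat\varphi(b)$, let $t_k$ be the first time at which $\hat\varphi=q^k$, and let $r^k\in\Omega^m$ be optimal at $t_k$. Put $c_0=1$ and $c_k=1-1/q$ for these $k\geqslant1$. Since $1-1/q\leqslant\log q$,
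\[
c:=\sum_kc_k\leqslant1+\log(1+m\kappa).
\]
Let $\mu$ give mass $c_k/(cm)$ to each coordinate of each $r^k$. Then
\[
I+mA_\mu(t)=\frac1c\sum_kc_k\bigl(I+A_{r^k}(t)\bigr).
\]
Given $t$, let $j$ be the largest index with $t_j\leqslant t$. Then $\hat\varphi(t)<q^{j+1}$. Monotonicity and \eqref{super} yield
\[
\varphi\bigl(I+mA_\mu(t)\bigr)\geqslant\frac1c\sum_{k\leqslant j}c_kq^k=\frac{q^j}c\geqslant\frac{\hat\varphi(t)}{qc}.
\]
For $m\geqslant m_0(\kappa,\eta)$, Lemma \ref{lem:round} now gives $\hat r\in\Omega^m$ with
\[
\ell_{\hat r}(0|t)\leqslant\frac{1+\eta}{(1-\eta)^3}\bigl(1+\log(1+m\kappa)\bigr)\hat\ell_m(0|t),\qquad t\in[0,b].
\]
Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\section{Application}\label{sec:app}
Consider the model of \cite[Section 7]{WJE} on $\mathcal O=(0,5)^2\times(0,1)$ and the time interval $[0,3]$:
\[
\frac{\partial\delta c}{\partial t}=-v_x\frac{\partial\delta c}{\partial x}-v_y\frac{\partial\delta c}{\partial y}+\frac\partial{\partial z}\Bigl(k(z)\frac{\partial\delta c}{\partial z}\Bigr)+\delta e-\delta d,\qquad\delta e(t)=\frac{e_b(t)}{e_b(0)}\delta e(0).
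\]
The boundary conditions are periodic horizontally and of Neumann type vertically. The deposition $\delta d$ and the background emission $e_b$ are known, and there is no model error. Under the assumptions of \cite{WJE}, the state $(\delta c,\delta e)\in L^2(\mathcal O)^2$ has a mild evolution operator; let $\bar M$ bound its norm. A sensor measures, with unit noise, the mean of $\delta c$ over a box of fixed shape and volume $V$. The center $\rho$ of the box ranges over a compact set for which the box stays in $\overline{\mathcal O}$. Then $\|H_\rho\|=V^{-1/2}$, and $\rho\mapsto H_\rho$ is continuous because translations are continuous in $L^2$.

After the normalization \eqref{normal},
\[
\Lambda=\frac1VP_0^{1/2}\int_0^3M(t,0)^*M(t,0)\,dt\;P_0^{1/2}\leqslant\frac{3\bar M^2}VP_0.
\]
For every nonzero nuclear $P_0$, Theorems \ref{thm:main} and \ref{thm:smooth} therefore apply with $\kappa=3\bar M^2\|P_0\|_1/V$.

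Suppose now that $P_0$ has the eigenvalues $e^{-j^2}$, as in the convergent experiment of \cite{WJE}. Then $\mathcal R(u)\sim\frac23(\log u)^{3/2}$. By Theorem \ref{thm:specup}, there are placements $\hat r\in\Omega^m$ with
\[
P_{\hat r}(\tau|t)\leqslant\Bigl(\frac23+o(1)\Bigr)(\log m)^{3/2}\,P_r(\tau|t)\quad\text{for all }r\in\Omega^m,\ \tau,t\in[0,3].
\]
For any fixed $\alpha>1$, the factor can be replaced by $\alpha$ if one installs
\[
\Bigl(\frac2{3\alpha}+o(1)\Bigr)m(\log m)^{3/2}
\]
sensors. These inequalities cover all bounded linear functionals of the concentration and of the emission rate at once. By Theorem \ref{thm:speclow}, the constants cannot be improved using only the spectral bound. We do not claim that this particular model attains them.

The other experiment of \cite{WJE} uses $P_0=pI$ with $p=e^{-8}$ in each discretization. For such initial covariances no dimension-free bound holds in general. Indeed, take $\lambda_1=\dots=\lambda_d=p$, $\lambda_{d+1}=0$ and $\vartheta=1/2$ in Theorem \ref{thm:speclow}. If $mp>4(\alpha-1)$, its proof gives systems on $\mathbb R^d$ with $P_0=pI$ and $\|M(t,0)\|\leqslant1$ in which a ratio $\alpha$ at all times requires at least
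\[
\frac{md}{2\alpha}\log\frac{mp}{4(\alpha-1)}
\]
sensors.

\end{document}
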